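# Non-Quadratic M-Convex Completions of Binary VCSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tractability of the joint winner property (JWP) for binary valued constraint satisfaction problems (VCSPs) is explained by completing an instance to a quadratic M-convex function. We ask whether completions of higher degree capture more binary instances, and show that they do. We introduce *cactus instances*, construct their M-convex completions, and give a cactus instance with $r$ Boolean variables that requires degree at least $r-1$. Cactus instances properly include the quadratic M$_2$-representable instances, and they can be recognized and minimized in $O(n^4)$ time, where $n$ is the total domain size. Conversely, a Boolean instance in which every two variables interact is a sum of two M-convex functions only if it is a cactus instance.

## 1 Introduction

A *binary valued constraint satisfaction problem (VCSP)* asks for a minimizer of a sum of unary and binary cost functions. The problem is NP-hard, and one looks for conditions on the costs that make it tractable. The *joint winner property (JWP)* of Cooper–Živný [2] is such a condition. Iwamasa–Murota–Živný [7] explained it through discrete convex analysis: the Z-free instances, to which JWP reduces, are those whose coefficients can be completed to a quadratic M$^\natural$-convex function. Hirai–Iwamasa–Murota–Živný [6] then characterized all finite-valued instances that are sums of two *quadratic* M-convex functions, and recognized them in polynomial time.

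Both papers use quadratic M-convex functions, as the quadratic objective suggests. However, M-convex intersection algorithms accept arbitrary M-convex functions, and a completion has to agree with the objective only on feasible assignments. In this paper, we ask whether anything is lost by requiring the completion to be quadratic. Our results are the following:

- We define *cactus instances*, which replace the trees behind [6, 7] by cacti, and prove that they have M-convex completions.
- No bound on the degree suffices. For every $r\ge4$, an explicit cactus instance with $r$ Boolean variables is not a sum of two M-convex functions of degree less than $r-1$.
- Among Boolean instances in which every two variables interact, the cactus instances are exactly the sums of two arbitrary M-convex functions.
- Cactus instances can be recognized and minimized in $O(n^4)$ time from their cost tables. This gives a tractable class that properly contains that of [6].

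**Notations.** Let $[r]:=\{1,\dots,r\}$. We identify a set with its characteristic vector, and write $z(X):=\sum_{u\in X}z_u$ and $\operatorname{dom}g:=\{z\mid g(z)<+\infty\}$. The point of $[-\kappa,\kappa]$ nearest to $t$ is denoted by $[t]_\kappa$. On the circle $\mathbf R/4q\mathbf Z$, whose *parameter* is $q>0$, define
$$C(t):=q-\operatorname{dist}(t,4q\mathbf Z),\qquad S(t):=C(t-q).$$
Then $C$ is even, $S$ is odd, both change sign under $t\mapsto t+2q$, and $|C|+|S|=q$. The pair $(C(t),S(t))$ determines $t$. A *diameter* is a pair $\{t,t+2q\}$. A point is determined by its distances to two points on distinct diameters.

## 2 Preliminaries

**Binary VCSPs.** Let $D_1,\dots,D_r$ be disjoint finite sets of size at least two, $U$ their union, and $n:=|U|$. An *instance* is a real-valued function
$$f(x)=\sum_{i}c_i(x_i)+\sum_{i<j}c_{ij}(x_i,x_j)\qquad(x\in D_1\times\dots\times D_r).$$
Fix $o_i\in D_i$ for each $i$. The *interaction* of $a\in D_i$ and $b\in D_j$, for $i\neq j$, is
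$$J(a,b):=c_{ij}(a,b)-c_{ij}(a,o_j)-c_{ij}(o_i,b)+c_{ij}(o_i,o_j).$$
The interactions determine $f$ up to unary terms. Variables $i,j$ *interact* if $J$ is not identically zero on $D_i\times D_j$. An instance is *Boolean* if $|D_i|=2$ for all $i$.

**M-Convexity.** A function $g:\{0,1\}^U\to\mathbf R\cup\{+\infty\}$ is *M-convex* [9] if for all $X,Y\in\operatorname{dom}g$ and $u\in X\setminus Y$ there is $v\in Y\setminus X$ with $g(X)+g(Y)\ge g(X-u+v)+g(Y+u-v)$. In particular, for distinct $a,b,c,d\notin Z$, the minimum of
$$g(Zab)+g(Zcd),\quad g(Zac)+g(Zbd),\quad g(Zad)+g(Zbc)\tag{1}$$
is attained at least twice, where $Zab:=Z\cup\{a,b\}$.

An assignment $x$ gives the *transversal* $\hat x:=\{x_1,\dots,x_r\}$. Put $\hat f(\hat x):=f(x)$, and $\hat f:=+\infty$ on all other sets. Following [6], $f$ is *M$_2$-representable* if $\hat f$ is a sum of two M-convex functions. Allowing M$^\natural$-convex summands changes nothing, since their restrictions to $r$-element sets are M-convex.

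An *M-convex completion* of $f$ is an M-convex function that agrees with $\hat f$ on all transversals. The transversals are the bases of a partition matroid, so an instance with a completion is M$_2$-representable. The *degree* of $g$ is the least degree of a real polynomial that agrees with $g$ on $\operatorname{dom}g$.

**Tree Instances.** For directed paths $P,Q$ in a tree with positive edge lengths, let $\langle P,Q\rangle$ be the length of $P\cap Q$, taken negative if they traverse it in opposite directions. We call $f$ a *tree instance* if $U$ can be mapped to the vertices of such a tree so that $J(a,b)=\langle P_a,P_b\rangle$, where $P_a$ runs from $a\in D_i$ to $o_i$. Equivalently, up to unary terms, $f$ is a positive combination of the functions $\hat x(X)^2$ over a laminar family of sets $X$. Finite-valued Z-free instances are of this form [6, 7].

**Theorem 1** ([6, Theorems 1.1 and 2.3]). *The function $\hat f$ is a sum of two quadratic M-convex functions if and only if $f$ is a tree instance. This can be tested, and a tree found, in $O(n^4)$ time.*

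## 3 M-Convexity in Cactus Instances

**Cactus Instances.** A *cactus* is a connected graph in which each edge lies on at most one cycle. Consider a cactus with positive edge lengths $\ell_e$ and a map from $U$ to its vertices. Orient the edges so that all cycles are directed. Regard each cycle $R$ as a circle with parameter $q_R$, that is, of length $4q_R$.

Deleting the edges of $R$ leaves one *branch* at each vertex of $R$. The *gate* $\theta_a$ of $a\in U$ on $R$ is the vertex whose branch contains $a$. The cactus is *antipodal* if, for every $R$ and $i$, the gates of $D_i$ lie on a single diameter of $R$, called the *diameter of $i$*. A value $a\in D_i$ *crosses* $R$ if $\theta_a\ne\theta_{o_i}$. In that case the diameter of $i$ is *used*.

In an antipodal cactus, let $\iota_a$ be the unit flow from $a\in D_i$ to $o_i$ that splits equally between the two halves of each cycle crossed by $a$ and vanishes on the other cycles. Put $\langle\xi,\xi'\rangle:=\sum_e\ell_e\xi_e\xi'_e$. We call $f$ a *cactus instance* if some antipodal cactus satisfies
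$$J(a,b)=\langle\iota_a,\iota_b\rangle$$
for all values $a,b$ of distinct variables. Equivalently, up to unary terms, $c_{ij}(a,b)$ is minus half the effective resistance between $a$ and $b$.

A cycle crossed by both $a$ and $b$ contributes $C(\theta_a-\theta_b)$ to $J(a,b)$. If the variables of $a$ and $b$ have different diameters on $R$, their flows enter different branches. Hence, in that case,
$$J(a,b)=\begin{cases}C(\theta_a-\theta_b)&\text{if both cross }R,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Cycles can be created by the following operation. Take antipodal cacti for disjoint sets of variables, with a directed bridge $e_p$ of length $q$ in the $p$th one. Take points $\theta_p$ on distinct diameters of a new circle with parameter $q$. Delete each $e_p$, and identify its tail with $\theta_p$ and its head with $\theta_p+2q$. We call this *closing the circle*. The result is an antipodal cactus. Interactions within each original cactus are unchanged, and the others are given by (2).

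**Completion.** A cactus instance can be written as
$$f(x)=\sum_i c'(x_i)+\tfrac12\langle\iota(x),\iota(x)\rangle,\qquad \iota(x):=\sum_i\iota_{x_i},$$
for some $c':U\to\mathbf R$. Let $\eta_e:=1/4$ on cycle edges and $\eta_e:=0$ on bridges. For an $r$-element set $Z\subseteq U$, define
$$g(Z):=\sum_{a\in Z}c'(a)+\min_\xi\ \frac12\sum_e\ell_e(\xi_e-\eta_e)^2-\sum_R\frac{q_R}{8},\tag{3}$$
where $\xi$ ranges over the *integer* flows with a unit supply for each element of $Z$ and a unit demand for each $o_i$. Put $g:=+\infty$ on the other sets.

**Theorem 2.** *The function (3) is an M-convex completion of $f$. Thus every cactus instance is M$_2$-representable.*

**Necessity of Higher Degree.** A set of diameters is *essential* if it has at least four members and their ends cut the circle into arcs shorter than $q$. A cycle is *essential* if its set of used diameters is. A *witness* consists of four values of distinct variables that can be placed on an essential set of four diameters of some circle so that $J(a,b)=C(\theta_a-\theta_b)$ for all six pairs.

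**Lemma 3.** *Let $f$ be a cactus instance.*

1. *It is represented by a cactus whose cycles are all essential.*
2. *In such a cactus, the values of any witness cross a common cycle on distinct diameters. Their interactions determine its parameter and, up to isometry, their gates. Every cycle arises in this way.*
3. *It is a tree instance if and only if it has no witness.*

**Theorem 4.** *For $r\ge4$, the function*
$$f_r(x):=\sum_{1\le i<j\le r}\Bigl(r-\tfrac32-(j-i)\Bigr)x_ix_j\qquad(x\in\{0,1\}^r)$$
*is a cactus instance. If $\hat f_r=g_1+g_2$ with $g_1,g_2$ M-convex, then $g_1$ or $g_2$ has degree at least $r-1$.*

Every function on $r$-element sets has degree at most $r$, so this bound is within one of the largest possible. The next theorem is a converse to Theorem 2.

**Theorem 5.** *A Boolean instance in which every two variables interact is M$_2$-representable if and only if it is a cactus instance.*

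Without these hypotheses, we do not know whether every instance with an M-convex completion is a cactus instance. All proofs are given in Section 5.

**Remark 6.** Cooper–Živný [3] generalized JWP to sums $\sum_Xg_X(\hat x(X))$ of convex functions over a cross-free family. This class does not contain $f_r$ either. Indeed, average the mixed second differences of such a sum over all Boolean assignments. The term $g_X$ then contributes the interactions of $w_X\hat x(X)^2$ for a single $w_X\geq0$. Hence a Boolean instance of this form is a tree instance.

**Remark 7.** Splitting an integer flow into an electrical flow and a circulation, as we do for Theorem 2, is familiar from flow lattices and tropical theta functions [1, 8]. The passage from trees to cycles is analogous to that from Cauchy's determinant to its elliptic version by Frobenius (see [10]). Here antipodality and the offset $1/4$ make the extra theta term constant on transversals.

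## 4 Algorithm

The algorithm reads the cycles off the witnesses, opens them, and applies Theorem 1 to what remains. The use of markers is borrowed from split decomposition [4].

**Algorithm for cactus instance recognition and minimization:**

**Step 1:** Enumerate the witnesses $(a_1,\dots,a_4)$. Skip a witness if $a_1,a_2$ cross an already found circle on different diameters. Otherwise create a circle with the parameter and gates determined by the witness. Declare that a value $a$ crosses it with gate $t$ if
$$J(a,a_p)=C(t-\theta_{a_p})\tag{4}$$
for at least three $a_p$ outside the domain of $a$.

**Step 2:** Define an instance $f^*$ as follows. Set $J(a,b)$ to zero whenever $a,b$ cross some circle on different diameters. For each used diameter $\{\theta,\theta+2q\}$ of each circle, add a Boolean *marker* variable. Its interaction is $q$ with the values crossing that circle with gate $\theta$, is $-q$ with those crossing with gate $\theta+2q$, and is zero with everything else.

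**Step 3:** Using Theorem 1, find a tree for each connected component of the interaction graph of $f^*$. On the path of each marker, contract all edges but one, and give that edge length $q$.

**Step 4:** Close every circle at its marker edges, discard the markers, and join the remaining components by bridges. Check that the result is an antipodal cactus with interactions $J$.

**Step 5:** Minimize (3) over transversals as a convex cost flow problem.

The input is rejected if some step fails or if Step 1 finds more than $2r$ used diameters in total.

**Theorem 8.** *The algorithm accepts exactly the cactus instances, returns a minimizer for each of them, and runs in $O(n^4)$ time.*

## 5 Proofs

We use the Helly property: pairwise intersecting subtrees of a tree have a common vertex.

**Proof of Theorem 2.** For separable convex edge costs, the minimum cost of an integer flow is an M-convex function of the supplies at the terminals [9, Section 9.6]. Attach the elements of $U$ as distinct terminals by edges of zero cost. Translation, restriction to $\{0,1\}^U$, and addition of an affine function preserve M-convexity. Hence $g$ is M-convex.

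Let $Z=\hat x$ and $\iota=\iota(x)$, and let $n_R$ be the number of values $x_i$ crossing $R$. Then $\iota_e\in n_R/2+\mathbf Z$ for every $e\in R$, and $\sum_{e\in R}\ell_e\iota_e=0$. The feasible integer flows arise from $\iota$ by adding, on each $R$, a circulation of value $t_R\in n_R/2+\mathbf Z$. Such a flow costs
$$\tfrac12\langle\iota,\iota\rangle+\sum_R2q_R\bigl(t_R-\tfrac14\bigr)^2 .$$
The minimum of $(t_R-1/4)^2$ is $1/16$ for both parities of $n_R$. Therefore $g(\hat x)=f(x)$. ∎

**Proof of Lemma 3.** (1). Let $R$ be inessential. It suffices to replace $R$ by a tree in which the used diameters become paths of length $q$ with the same products $C(\theta-\theta')$. The other vertices of $R$ may be attached anywhere, and gates on other cycles are unaffected.

If some arc has length at least $q$, choose one end $\theta$ of each used diameter within an interval of length $q$. The intervals $[\theta,\theta+q]$ of a line are the required paths.

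Otherwise there are three used diameters, with arcs $\lambda_1,\lambda_2,\lambda_3<q$ of sum $2q$. For alternate ends, the three products are $-(q-\lambda_p)$. Take a star with legs of lengths $q-\lambda_p$, which sum to $q$. Take its three leaf-to-leaf paths, directed cyclically, and prolong each to length $q$ by a private edge.

These two cases also show that three points on distinct diameters, with products $J_1,J_2,J_3$, satisfy
$$q=\begin{cases}\sum_p|J_p|-2\min_p|J_p|&\text{if }J_1J_2J_3\ge0,\\ \sum_p|J_p|&\text{if }J_1J_2J_3<0.\end{cases}\tag{5}$$
The second case occurs exactly when all their arcs are shorter than $q$.

(2) and (3). We first show that a tree instance has no witness. Let $\lambda_1,\dots,\lambda_4<q$ be consecutive arcs of a witness, of sum $2q$. After a cyclic shift, $\lambda_3+\lambda_4\le q$ and $\lambda_4+\lambda_1\le q$. Reversing paths if necessary, take the gates $0$, $\lambda_1+2q$, $\lambda_1+\lambda_2$, $-\lambda_4$. Then
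$$J_{12}<J_{24}\le0,\quad J_{34}<J_{13}\le0,\quad J_{23}<0,\quad |J_{13}|+|J_{24}|=\lambda_2-\lambda_4<J_{14}.\tag{6}$$

Suppose that paths $P_1,\dots,P_4$ realize these numbers, and let $Z:=P_1\cap P_4$. The path $P_2$ contains an edge of $P_1\setminus Z$ but not all of $Z$. It contains no edge of $P_4\setminus Z$, since then $J_{12}$ and $J_{24}$ would have opposite signs. The same holds for $P_3$ with $P_1$ and $P_4$ exchanged.

By the Helly property for $P_2$, $P_3$ and $P_1\cup P_4$, the end segments $P_2\cap Z$ and $P_3\cap Z$ of $Z$ meet. By (6), they contain the same end $v$ of $Z$. At $v$, the paths $P_2$ and $P_3$ use edges of $P_1\setminus Z$ and $P_4\setminus Z$, respectively, both inward or both outward. Their common edge at $v$ is therefore traversed in the same direction. This contradicts $J_{23}<0$.

Now restrict $f$ to the four variables of a witness, keeping the witness values and the $o_i$. This is not a tree instance, so by the proof of (1) some cycle remains essential. The four values thus cross it on distinct diameters. Equations (2) and (5) give its parameter and the distances between the four gates.

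Finally, on an essential cycle take a minimal set of used diameters whose arcs are all shorter than $q$. By minimality, any two consecutive arcs have sum at least $q$. The arcs of a half circle sum to $2q$, so the set has at most four members. Extend it to four, and choose a crossing value on each. By (2), this is a witness. ∎

**Boolean Instances.** In this part and in the next two proofs, $f$ is Boolean and every two variables interact.

**Lemma 9.** *If $\hat f=g_1+g_2$ with $g_1,g_2$ M-convex, then one summand plus an affine function is a completion of $f$.*

*Proof.* Let $G_t$ be the graph of pairs $ij$ for which $g_t$ has a nonzero mixed difference in $x_i,x_j$ at some transversal. Since $G_1\cup G_2$ is complete, we may assume that $G_1$ is connected. It suffices to show that $G_2$ has no edge.

By (1), for each edge $kl$ of $G_t$, taken in either order, $\operatorname{dom}g_t$ contains a point whose block sums $(z(D_1),\dots,z(D_r))$ equal $\mathbf 1+\chi_k-\chi_l$. Here $\chi_k$ is the $k$th unit vector.

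Suppose that $ij$ is an edge of $G_2$. Averaging along an $i$–$j$ path of $G_1$ with $m$ edges gives $y_1\in\operatorname{conv}\operatorname{dom}g_1$ with block sums $\mathbf1+(\chi_i-\chi_j)/m$. Mixing with a transversal gives $y_2\in\operatorname{conv}\operatorname{dom}g_2$ with the same block sums. Hence, for small $\varepsilon>0$, there are convex combinations $p_1,p_2$ of transversals with
$$\varepsilon y_1+(1-\varepsilon)p_1=\varepsilon y_2+(1-\varepsilon)p_2.$$
This point lies in both matroid base polytopes. By Edmonds' theorem [5], it is a convex combination of common bases, that is, of transversals. But its block sums differ from $\mathbf 1$, a contradiction. ∎

Let $g$ be a completion. Write $D_i=\{i^+,i^-\}$ with $o_i=i^-$, and write assignments as $s\in\{\pm1\}^r$. Subtracting an affine function from $f$ and $g$, assume that $f=\sum_{i<j}K_{ij}s_is_j$, and put $\kappa_{ij}:=|K_{ij}|>0$. Since $K=J/4$, we may represent $K$ in place of $J$. *Switching* $i$ means exchanging the names $i^+$ and $i^-$.

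Let $\partial_k\varphi:=(\varphi|_{s_k=1}-\varphi|_{s_k=-1})/2$, and define
$$\gamma_{ij}(s):=g\bigl(D_i\cup\{k^{s_k}\mid k\ne i,j\}\bigr)-f|_{s_i=s_j=0}.$$
By (1), the minimum of $\gamma_{ij}+\gamma_{ji}$, $2K_{ij}$ and $-2K_{ij}$ is attained twice. Thus $\beta_{ij}:=\gamma_{ij}+\kappa_{ij}$ is finite and $\beta_{ji}=-\beta_{ij}$. Put $\mu^k_{ij}:=\partial_k\beta_{ij}$.

A triple $T=ijk$ is *positive* or *negative* according to the sign of $K_{ij}K_{jk}K_{ki}$. It can be placed on a circle, with the parameter $q_T$ given by (5), so that $K_{ij}=C(\theta_i-\theta_j)$. Indeed, switch so that the three coefficients have the same sign. If they are negative, use consecutive distances $q_T+\kappa_{ij}$. If they are positive, use distances $q_T-\kappa_{ij}$ within an arc shorter than $q_T$.

Fix such a placement for each $T$, and write $S^T_{ij}:=S(\theta_i-\theta_j)$. Call $i,j$ *twins in $T$* if $S^T_{ij}=0$, and call $T$ *rigid* if it has no twins. Negative triples are rigid.

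**Lemma 10.** *For each triple $T$ there is a function $\omega_T$ of the variables outside $T$, with values in $[-1,1]$, and in $\{\pm1\}$ if $T$ is rigid, such that for every ordering $ijk$ of $T$,*
$$\mu^k_{ij}=\omega_TS^T_{ij},\qquad \beta_{ij}+\beta_{jk}+\beta_{ki}=s_k\mu^k_{ij}+s_i\mu^i_{jk}+s_j\mu^j_{ki}.$$
*We take $\omega_T=0$ if all $S^T_{ij}$ vanish.*

*Proof.* Let $T=123$ and fix the other variables. Write $K_3:=K_{12}$, $\kappa_3:=\kappa_{12}$, $\mu_3:=\mu^3_{12}$, and cyclically. Then $\beta_{12}+\beta_{23}+\beta_{31}=h+\sum_k\mu_ks_k$ for a constant $h$. Put
$$E:=\kappa_1+\kappa_2-\kappa_3+K_3s_1s_2,\quad H:=h+\mu_1s_1+\mu_2s_2,\quad L:=K_2s_1+K_1s_2 .$$

Apply (1) to $1^{-s_1},2^{s_2},3^+,3^-$, where $Z$ consists of $1^{s_1}$ and the fixed values. Up to a common term, the three sums are $\gamma_{13}+\gamma_{32}$ and $\gamma_{12}|_{s_3=\pm1}+K_3s_1s_2\mp L$. Subtracting the first gives $0$ and $E+H\pm(\mu_3-L)$.

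Hence $E+H=|\mu_3-L|$ if $\mu_3\ne L$, and $E+H\le0$ otherwise. Exchanging 1 and 2 gives the same statement for $-H$ and $-\mu_3$. Consequently $E\le\max\{|\mu_3|,|L|\}$, and
$$|\mu_3|\ne|L|\ \Longrightarrow\ E=\max\{|\mu_3|,|L|\}\ \text{ and }\ 2H=|\mu_3-L|-|\mu_3+L|.\tag{7}$$
The same holds cyclically for $\mu_1$ and $\mu_2$. The lemma is invariant under switching, so two cases remain.

Suppose that all $K_p<0$. For $s_1=s_2$ we have $E<|L|$, so $|\mu_3|=\kappa_1+\kappa_2=q_T-\kappa_3$, and cyclically. For $s_1=-s_2=\pm1$, (7) gives $h=0$ and $|\mu_1-\mu_2|=|\kappa_1-\kappa_2|$. Thus $\mu_1,\mu_2$, and likewise $\mu_3$, have the same sign, as required.

Suppose that $K_1\ge K_2\ge K_3>0$. In the relation for $\mu_1$ with $s_2=-s_3$ we have $E\le0$, so $|\mu_1|=K_2-K_3$. Taking $s_2=s_3=\pm1$ then gives $h=0$ and $\mu_1+\mu_2+\mu_3=0$. The relation for $\mu_3$ with $s_1=-s_2$ has $E=K_1+K_2-2K_3$ and $|L|=K_1-K_2$. If $K_2=K_3$, it gives $|\mu_3|\le E$. If $K_2>K_3$, it gives $|\mu_3|=E$, and the relation for $\mu_2$ with $s_1=-s_3$ gives $|\mu_2|=K_1-K_3$. In both cases,
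$$(\mu_1,\mu_2,\mu_3)=\omega\,(K_2-K_3,\ K_1-K_3,\ 2K_3-K_1-K_2)$$
with $\omega$ as asserted. The last vector is $\pm(S^T_{23},S^T_{31},S^T_{12})$. ∎

For $T=ijk$ and $l\notin T$, we obtain
$$\partial_l\mu^k_{ij}=\partial_k\mu^l_{ij},\tag{8}$$
$$\mu^l_{ij}+\mu^l_{jk}+\mu^l_{ki}=(\partial_l\omega_T)\,(s_kS^T_{ij}+s_iS^T_{jk}+s_jS^T_{ki}),\tag{9}$$
$$|\mu^k_{ij}|\le q_T-\kappa_{ij}\le\kappa_{ik}+\kappa_{jk}.\tag{10}$$
Both inequalities in (10) are tight for negative $T$.

For rigid $T$, we say that $l$ *flips $T$ at $s$* if $\partial_l\omega_T(s)\ne0$, and that $l$ *flips* $T$ if this holds at some $s$. We say that $l$ *doubles $k$* in $T=ijk$ if, possibly after switching $l$, we have $K_{il}=K_{ik}$, $K_{jl}=K_{jk}$ and $K_{kl}\ge q_T$. Four variables are *circular* if they can be placed on distinct diameters of one circle so that $K_{ij}=C(\theta_i-\theta_j)$.

**Lemma 11.** *Let $T=ijk$ be rigid and $l\notin T$.*

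1. *If $l$ flips $T$ at $s$, then either $l$ doubles a member of $T$, or $T+l$ is circular and each of its variables flips the other three at $s$.*
2. *If $T$ is negative and $T+l$ is circular, then $l$ flips $T$ at every $s$.*
3. *Let $ijk$ and $ijl$ be negative, switched so that their five coefficients are negative. Then $\mu^k_{ij}|_{s_l=t}$ and $\mu^l_{ij}|_{s_k=t}$ have the same sign.*
4. *If $T$ is negative, then $T+l$ contains exactly one other negative triple.*

*Proof.* Fix the variables outside $T+l$. Put $\nu_{ij}:=\partial_k\partial_l\beta_{ij}$, and similarly for the other pairs.

(1). For each pair $e\subset T$ we have $|\nu_e|=q_T-\kappa_e>0$. By (8) and (10), $\omega_{e+l}$ depends on the fourth variable, $e$ is not a twin pair in $e+l$, and $q_{e+l}\ge q_T$.

Suppose that some $e+l$ is not rigid, say $k,l$ are twins in $ikl$. Then $\nu_{kl}=0$. Since $\omega_{jkl}$ depends on $s_i$, they are also twins in $jkl$. Thus $l$ doubles $k$.

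Otherwise all four triples are rigid and flipped, and they have the same parameter $q=\kappa_e+|\nu_e|$. Define $t_{ij}\in\mathbf R/4q\mathbf Z$ by $(C(t_{ij}),S(t_{ij}))=(K_{ij},\nu_{ij})$. These numbers are antisymmetric, and by Lemma 10 they sum to zero around every triple. Hence $t_{ij}=\theta_i-\theta_j$ for some placement $\theta$.

(2). By (5), all four triples have the same parameter. If $\partial_l\omega_T=0$, then (9) gives three numbers of sum zero with absolute values $\kappa_{ik}+\kappa_{jk}$, $\kappa_{ij}+\kappa_{ik}$ and $\kappa_{ij}+\kappa_{jk}$. This is impossible, since these satisfy the strict triangle inequalities.

(3). If $\nu_{ij}\ne0$, both numbers equal $t\nu_{ij}$. Otherwise neither triple is flipped by the fourth variable. Then $\nu_{jk}=\nu_{jl}=0$, so $\partial_i\omega_{jkl}=0$. By (9) and (10),
$$|\mu^i_{jk}-\mu^i_{jl}|=|\mu^i_{kl}|\le\kappa_{ik}+\kappa_{il}<|\mu^i_{jk}|+|\mu^i_{jl}|.$$
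Thus $\mu^i_{jk}$ and $\mu^i_{jl}$ have the same sign. By Lemma 10, this is the sign of both $\mu^k_{ij}$ and $\mu^l_{ij}$.

(4). The number of negative triples in $T+l$ is even. If it is four, switch so that all six coefficients are negative, and set the four variables to $1$. Direct a pair from $i$ to $j$ if $\mu^k_{ij}>0$. By (3), this does not depend on $k$. Every triangle is then directed, which is impossible in a tournament on four vertices. ∎

**Proof of Theorem 4.** On a circle with parameter $q=r-3/2$, place the value $1$ of variable $i$ at the point $i$, and its value $0$ at $i+2q$. This represents $f_r$. The diameters are distinct, all interactions are nonzero, and $T=\{1,2,r\}$ is negative.

By Lemma 9, it suffices to bound the degree $d$ of a completion $g$. By Lemma 11(2), every $l\notin T$ flips $T$ at every $s$. Hence $\mu^r_{12}$ is a nonzero multiple of $s_3\cdots s_{r-1}$, and $\beta_{12}$ has degree $r-2$. On the other hand,
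$$2\beta_{12}=g(D_1\cup Z_s)-g(D_2\cup Z_s),\qquad Z_s:=\{k^{s_k}\mid k\ge3\},$$
and both sets lie in $\operatorname{dom}g$. Monomials containing no coordinate from $D_1\cup D_2$ cancel in this difference. Every other monomial has degree at most $d-1$ in $s$. Therefore $d\ge r-1$. ∎

**Proof of Theorem 5.** We need one fact about trees.

**Lemma 12.** *Let $P,Q_1,\dots,Q_m$ be directed paths in a tree with $\langle P,Q_p\rangle\ge\lambda>0$ for all $p$. Suppose that any two $Q_p$ have product at least $\lambda$, the same first vertex, or the same last vertex. Then all the paths share a subpath of length at least $\lambda$.*

*Proof.* Among the intervals $P\cap Q_p$, let $P\cap Q$ start last and $P\cap Q'$ end first. If one contains the other, we are done. Otherwise $P\cap Q'$ both starts and ends strictly earlier. Then $Q,Q'$ have different first vertices and different last vertices, so $\langle Q,Q'\rangle\ge\lambda$. They can meet outside $P$ only if $Q'$ leaves $P$ where $Q$ enters it, and then their product would be nonpositive. Hence $Q\cap Q'\subseteq P$, and this is the required subpath. ∎

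Edges used by the same paths in the same directions can be merged: contract all but one, and give it the total length. This preserves all products.

The if part of Theorem 5 follows from Theorem 2. For the only-if part, take a completion $g$ by Lemma 9, and use induction on $r$. Fixing variables gives completions of all subinstances. There are three cases.

*Case 1: no negative triple is flipped.* We show that $f$ is a tree instance. Switch so that $K_{1i}>0$ for all $i\neq1$.

We claim that the right side of (9) vanishes at $s=(1,\dots,1)$. This is clear for negative $T$. If all coefficients of $T$ are positive, then $S^T_{ij}+S^T_{jk}+S^T_{ki}=0$. It remains to consider $K_{ij}>0>K_{ik},K_{jk}$. If $S^T_{ij}=0$, the same sum vanishes. Otherwise note that $1\notin T$ and that $1ik$ and $1jk$ are negative. Applying (9) to the triple $1ij$ with $s_i=s_j=s_1$ gives $\mu^k_{ij}=-\mu^k_{j1}-\mu^k_{1i}$, which is constant. So $\omega_T$ is constant, and the claim follows.

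Evaluate all $\mu^k_{ij}$ at $s=(1,\dots,1)$. By the claim, there are numbers $m_k(i)$ with $\mu^k_{ij}=m_k(i)-m_k(j)$. Define
$$\varphi_k(i^\pm):=m_k(i)\pm K_{ik}\quad(i\ne k),\qquad\varphi_k(k^\pm):=\pm\infty .$$
For $i\ne k$, $\kappa:=\kappa_{ik}$ and $u\in U$, we show that
$$[\varphi_k(u)-m_k(i)]_\kappa=\operatorname{sgn}(K_{ik})\,[\varphi_i(u)-m_i(k)]_\kappa.\tag{11}$$
This is immediate for $u\in D_i\cup D_k$. The identity is invariant under switching, so let $K_{ik}>0$ and $u=j^+$. It then reads $[\mu^k_{ji}+K_{jk}]_\kappa=[\mu^i_{jk}+K_{ij}]_\kappa$.

If $i,k$ are twins in $ijk$, the two arguments coincide. If $i,j$ are twins, both sides equal $K_{jk}$, since $\kappa_{ij}=q_{ijk}$ and $|\mu^i_{jk}|\le q_{ijk}-\kappa$. The case of twins $j,k$ is symmetric.

If $ijk$ is rigid, reflect its placement so that $\omega_{ijk}=1$. By symmetry assume $\theta_i=0$ and $\theta_k=d:=q-\kappa$. With $t:=\theta_j$, the arguments are $S(t)+C(t-d)$ and $S(t-d)+C(t)$. Both change sign under $t\mapsto t+2q$, so let $0\le t\le2q$. For $t\le q+d$, the first is $2q-|t-q|-|t-d|\ge\kappa$ and the second is $\kappa$. For $t\ge q+d$, both are $3q+d-2t$. This proves (11).

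For real $t$ that is not a value of $\varphi_k$, let $\pi(k,t)$ be the bipartition of $U$ by the sign of $\varphi_k-t$. A bipartition *cuts* $i$ if it separates $i^+$ from $i^-$. Let $\Pi$ consist of the bipartitions $\pi(k,t)$ that cut at least two variables. By (11), each $\pi\in\Pi$ equals $\pi(k,t)$ for every $k$ that it cuts, and the measure $w_\pi$ of the set of such $t$ is independent of $k$. Therefore
$$2K_{ik}=\varphi_k(i^+)-\varphi_k(i^-)=\sum_{\pi\text{ cuts }i\text{ and }k}\pm w_\pi,$$
where the sign is $+$ exactly when $i^+$ and $k^+$ lie on the same side.

It remains to check that $\Pi$ is cross-free. Two members cutting a common variable $k$ are given by level sets of $\varphi_k$, which are nested. By (10), the intervals $[m_k(i)-\kappa_{ik},m_k(i)+\kappa_{ik}]$ pairwise intersect, so all uncut variables lie on one side of $\pi(k,t)$. Hence two members cutting no common variable have a pair of disjoint sides. Thus $\Pi$ is the set of edge bipartitions of a tree, and the lengths $w_\pi/2$ represent $K$.

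For the other two cases, we record two consequences of Lemma 11(3). Let $i,j,k,l,p$ be distinct, let $ijk$ and $ijp$ be negative, and let $l$ flip $ijk$. With the variables outside these five unchanged:

- **(a)** $l$ flips $ijp$.
- **(b)** If $ijl$ is also negative, then $p$ flips $ijk$.

Statement (a) is immediate. For (b), apply Lemma 11(3) successively to the pairs $(k,p)$, $(p,l)$ and $(l,k)$. This shows that the sign of $\mu^k_{ij}$ is symmetric in $s_l$ and $s_p$.

*Case 2: there is a witness.* Let $Q$ be its set of variables and $q$ its parameter. By (6), we may write $Q=ijkl$ with $ijk$ and $ijl$ negative. By Lemma 11(1) and (2), each variable of $Q$ flips the other three at every $s$. Hence $\mu^k_{ij}=\nu_{ij}s_l$, and similarly for every ordering of $Q$. By Lemma 10, the six functions $\nu_e$ have constant absolute values and change sign together.

Let $p\notin Q$, and fix the variables outside $Q+p$. By Lemma 11(4), one of $ijp$, $ikp$, $jkp$ is negative. In the first case, $p$ flips $ijk$ by (b). In the second, $l$ flips $ikp$ by (a), so $p$ flips $ikl$ by (8). The third is symmetric. Thus the $\nu_e$ always change sign with $s_p$, and
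$$\nu_e=\pm(q-\kappa_e)\prod_{p\notin Q}s_p\qquad\text{for each pair }e\subset Q.$$
Consequently each $p\notin Q$ flips every triple of $Q$, and each $p'\notin Q+p$ flips every rigid triple $e+p$.

By Lemma 11(1), whenever a variable flips a triple of parameter $q$, the truncated coefficients $[K]_q$ of these four variables have the form $C(\theta-\theta')$. Apply this first to the triples of $Q$. It gives a position $\theta_p$ for each $p\notin Q$, independent of the triple, since two triples share two points on distinct diameters. Then apply it to $e+p$ and $p'$, choosing $e\subset Q$ off the diameter of $p$. We obtain $[K_{pp'}]_q=C(\theta_p-\theta_{p'})$ for all distinct $p,p'\in[r]$.

Switch so that variables on the same diameter have the same position. Their mutual coefficients are then at least $q$. By Case 1 and Lemma 12, the variables on each diameter are represented by a tree whose paths share an edge of length $q$. Closing the circle at these edges represents $K$.

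*Case 3: there is no witness, and some negative triple is flipped.* Four circular variables containing a negative triple would give a witness. So by Lemma 11(1), a variable that flips a negative triple doubles one of its members. Let $l$ flip the negative triple $ijk$ and double $k$. Put
$$A:=\{p\mid ijp\text{ is negative}\},\qquad B:=[r]\setminus A.$$
Then $k,l\in A$. Switch so that $K_{ij},K_{ip},K_{jp}<0$ for all $p\in A$.

By (b) and (8), $p'$ flips $ijp$ for all distinct $p,p'\in A$. It doubles $p$, because doubling $i$ or $j$ would make $ijp'$ positive. Thus $K_{pp'}>0$, $K_{ip}=K_{ik}$ and $K_{jp}=K_{jk}$.

Let $y\in B\setminus\{i,j\}$. By Lemma 11(4), we may assume that $kiy$ is negative. By (a), each $p\in A-k$ flips $kiy$. It does not double $y$, since $kip$ is positive. It does not double $i$, since $\kappa_{ip}=\kappa_{ik}<q_{kiy}$. So it doubles $k$. Hence
$$K_{py}=K_{ky}\qquad(p\in A,\ y\in B).\tag{12}$$

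By induction and Lemma 3(3), the subinstance on $B+k$ is represented by paths in a tree. Since $ijk$ is negative, $P_i,P_j,P_k$ have exactly one common vertex $v$, and they use the three pairs from a set of three edges at $v$. Every other $P_y$ contains $v$ by the Helly property, and also uses two of these edges. They are not the two edges of $P_k$, because $y\notin A$. Hence $P_y\cap P_k$ is a segment ending at $v$ for every $y\in B$.

Let $y$ and $y'$ give the longest such segments on the side of $P_i$ and of $P_j$, respectively. Contract the edges of $P_k$ used by no other path, so that its length becomes $\lambda:=\kappa_{ky}+\kappa_{ky'}$. For distinct $p,p'\in A$, the triples $pij$, $pyj$ and $pyy'$ are negative by (12). By (a), $p'$ flips $pyy'$. Since $p'yy'$ is negative, $p'$ doubles $p$, so $K_{pp'}\ge q_{pyy'}>\lambda$.

By Case 1 and Lemma 12, the subinstance on $A$ is represented by a tree whose paths share an edge of length $\lambda$. Replace this edge by $P_k$, with the rest of the tree for $B+k$ attached. By (12), the resulting tree represents $K$. ∎

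**Proof of Theorem 8.** The check in Step 4 ensures that only cactus instances are accepted. Let $f$ be represented by a cactus $\Gamma$ whose cycles are all essential, as in Lemma 3.

(Step 1). By Lemma 3, each witness identifies a cycle $R$ of $\Gamma$, and every cycle is identified. The variable of a value $a$ has the same diameter as at most one $a_p$, so (2) applies to at least three of them.

If $a$ crosses $R$, then (4) holds three times for $t=\theta_a$. Any other solution would share two of these equations and hence equal $\theta_a$. If $a$ does not cross $R$, a solution would give $C(t-\theta_{a_p})=0$ on two distinct diameters, which is impossible. So the crossing values and their gates are found correctly.

Two values crossing $R$ on different diameters cross no other common cycle. Hence exactly the repeated cycles are skipped.

(Step 2). In $\Gamma$, replace each cycle $R$ by one edge of length $q_R$ for each used diameter, and put the values of the marker at the ends of that edge. By (2), the resulting forest represents $f^*$.

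Consider the bipartite graph whose nodes are the circles and the components of $f^*$, with one edge for each marker. Opening $R$ alone already separates its marker edges from each other, so this graph is a forest. It has at most $r$ component nodes, and each circle has degree at least four. Hence there are at most $4r/3$ markers.

(Step 3). Theorem 1 returns trees, possibly different from those just described. Fix a marker with path $P$. Direct the paths of the values crossing on its diameter so that they have product $q$ with $P$.

Two such paths of different variables have product at least $q$, as the forest from Step 2 shows. Two such paths of the same variable have the same first or the same last vertex. By Lemma 12, they all meet $P$ in the same subpath of length $q$. No other path uses an edge of $P$. We may therefore contract the rest of $P$ and merge this subpath into one edge. This is the edge kept in Step 3, and all interactions are preserved.

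(Step 4). Close the circles one at a time. Since the bipartite graph above is a forest, the marker edges of the next circle are bridges in distinct components. Closing it restores exactly the interactions set to zero for that circle in Step 2. Hence the final check succeeds.

(Step 5). Give each variable a source of supply one, joined to each of its values $a$ by an arc of cost $c'(a)$. Put a unit demand at each $o_i$, and use the edge costs in (3). By Theorem 2, a minimum cost integer flow selects a minimizer of $f$. The network has $O(n)$ edges, and the zero flow minimizes each cactus edge cost over the integers. So $r$ successive shortest path computations suffice.

Finally, we bound the running time for an arbitrary input. By (5), each of the $O(n^4)$ quadruples is tested in constant time. A table of pairs implements the skipping rule, and each of the $O(r)$ circles is processed in $O(n^2)$ time. The instance $f^*$ has $O(n)$ values, so Step 3 takes $O(n^4)$ time. The remaining work, including the computation of $c'$, takes $O(n^3)$ time. ∎
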